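# A short proof of distributed $\mathcal H_\infty$ controller synthesis for interconnected linear systems from noisy input-state data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements can replace a model in the design of distributed controllers. Steentjes, Lazar and Van den Hof gave data-based matrix inequalities as sufficient conditions for the existence of a distributed controller with guaranteed $\mathcal H_\infty$ performance. They consider discrete-time linear subsystems coupled through their states, with quadratically bounded noise and invertible data multipliers. In this paper, we prove sufficiency in that setting from Sylvester's law of inertia and completion of squares. Each local controller is a maximal negative subspace of one quadratic form. The proof uses communication channels of dimension $n_i+n_j$ between subsystems of orders $n_i$ and $n_j$. This gives the originally stated dimension $3n_i$ whenever neighbouring orders differ by at most a factor of two. An example shows that $n_i+n_j$ cannot be lowered in general, so the dimension $3n_i$ can fail without that restriction.

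## I. Introduction

In a large network of dynamical systems, recording local signals is often much easier than deriving a model. A finite, noisy record does not determine the dynamics, however. A performance guarantee must therefore hold for every network that could have produced the record.

For a single system with quadratically bounded noise, the systems that explain the data are the solutions of a quadratic matrix inequality. This description underlies dissipativity tests [2] and state-feedback design [3]; see [4] for a general treatment. Steentjes, Lazar and Van den Hof [1] carried it over to interconnected systems. Their main result, [1, Proposition V.1], gives conditions under which one distributed controller achieves $\mathcal H_\infty$ performance for all networks compatible with the data. The conditions are linear matrix inequalities (LMIs) once one scalar per subsystem is fixed.

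No proof of that proposition is written out in [1]. It rests on the model-based theory of Langbort, Chandra and D'Andrea [5] and its robust discrete-time version [6], cf. [7]. Along this route, the data are first turned into a robust performance condition by the dualization lemma and the full block S-procedure [8], [9]. The Lyapunov matrices and interconnection scales are then completed to closed-loop matrices with prescribed blocks, prescribed blocks of the inverse, and prescribed inertia [10], [5]. Finally, the controller comes from the elimination lemma [11], [8]. The constructive proof of that lemma in [12] itself takes coordinate changes, Schur complements, an eigenvalue count and a perturbation.

In this paper, we write the closed-loop storage and supply functions down explicitly and read the controller off from a subspace. No closed-loop matrix is formed or inverted, nothing is perturbed, and none of the results above is invoked. The contributions are the following.

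- **M1.** We give a self-contained proof that the conditions of [1] yield a controller for all channel dimensions $n_{ij}\ge n_i+n_j$ (Proposition V.1). This includes the choice $n_{ij}=3n_i$ of [1] whenever $n_j\le 2n_i$ for all neighbours. For equal orders $n$, it lowers $3n$ to $2n$.
- **M2.** For every pair of orders, we give a network that satisfies the conditions and needs a channel of dimension $n_i+n_j$ (Proposition VI.1). Hence the dimension $3n_i$, read literally for arbitrary orders, is incorrect, and M1 is the best correction that depends only on $n_i$ and $n_j$.

Several ideas are borrowed. Summing dissipation inequalities over neutral interconnections goes back to [13] and is the basis of [5]. The difference between a scale and the inverse of its dual is also diagonalized in [7], and its inertia determines channel sizes in gain scheduling [8]. Viewing a controlled system as a subspace that contains the signals hidden from the controller is the approach of [14]. Maximal negative subspaces are used as graphs in [15] and, for robust control, in [16]. An eigenvalue count is also central to the proof in [12], and lower-dimensional distributed synthesis conditions are studied in [17]. Our part is the direct argument of Section V and the example of Section VI.

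Section II fixes the setting. Section III derives a quadratic constraint from the data, and Section IV reduces performance to local inequalities. Section V proves the synthesis result. Section VI contains the example and Section VII concludes.

### Basic nomenclature

Vertical stacking is written $(a,b)$ or $\operatorname{col}$, and $|a|$ is the Euclidean norm. For a symmetric matrix $X$, we write $X[a]:=a^\top Xa$ and $X[a,b]:=X[(a,b)]$. A subspace is *negative* for a quadratic form $F$ if $F$ is negative definite on it. The number of negative eigenvalues of $F$ is $\nu(F)$. By Sylvester's law of inertia, this is the largest dimension of a negative subspace. A superscript $+$ on a signal denotes its value at the next time step.

## II. Preliminaries

Take a finite undirected graph without self-loops, and let $\mathcal N_i$ be the set of neighbours of vertex $i$. Subsystem $i$ is
$$
x_i^+=M_ip_i+w_i,\qquad y_i=C_ix_i,\qquad z_i=C_i^zx_i+C^z_{\mathcal N_i}v_i+D_i^zu_i. \tag{1}
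$$
Here $x_i,w_i\in\mathbb R^{n_i}$, $p_i:=(x_i,v_i,u_i)$ and $v_i:=\operatorname{col}_{j\in\mathcal N_i}v_{ij}$. The matrix $M_i=[A_i\ \ A_{\mathcal N_i}\ \ B_i]$ is unknown, while the output matrices are known and arbitrary. Controller $i$ is
$$
(\xi_i^+,o_i,u_i)=\Theta_i\,(\xi_i,s_i,y_i), \tag{2}
$$
with $\xi_i\in\mathbb R^{n_i}$, $o_i:=\operatorname{col}_{j\in\mathcal N_i}o_{ij}$ and $s_i:=\operatorname{col}_{j\in\mathcal N_i}s_{ij}$. The interconnection is
$$
v_{ij}=x_j,\qquad s_{ij}=o_{ji}\in\mathbb R^{n_{ij}},\qquad j\in\mathcal N_i. \tag{3}
$$
The closed loop (1)–(3) *achieves $\mathcal H_\infty$ performance* $\gamma>0$ if it is well-posed (the states determine all $s_{ij}$ uniquely), it is asymptotically stable, and the channel $w\to z$ has $\mathcal H_\infty$ norm less than $\gamma$.

The data are generated by true matrices $M_i^0=[A_i^0\ \ A^0_{\mathcal N_i}\ \ B_i^0]$. With $\Omega_i:=[p_i(0)\ \cdots\ p_i(N-1)]$ and $X_i^+:=[x_i(1)\ \cdots\ x_i(N)]$, they satisfy $X_i^+=M_i^0\Omega_i+W_i^-$. The noise matrix $W_i^-$ lies in the known set
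$$
\mathcal W_i:=\{W\mid [W\ \ I]\,\Pi_w^i\,[W\ \ I]^\top\ge0\},\qquad
\Pi_w^i=\begin{bmatrix}Q_w^i&S_w^i\\ (S_w^i)^\top&R_w^i\end{bmatrix},\quad Q_w^i<0 .
$$
The subsystems compatible with the data form the set $\Sigma_{\mathcal D}^i:=\{M\mid X_i^+-M\Omega_i\in\mathcal W_i\}$, which contains $M_i^0$. The *data multipliers* are
$$
\bar\Pi_i:=\begin{bmatrix}\Omega_i&0\\X_i^+&I\end{bmatrix}\Pi_w^i\begin{bmatrix}\Omega_i&0\\X_i^+&I\end{bmatrix}^\top,\qquad \Pi_i:=\bar\Pi_i^{-1}. \tag{4}
$$
This inverse occurs in the conditions of [1], so we assume throughout that it exists.

We use two standard consequences of Sylvester's law.

**Lemma II.1 (Inertia).**

*(a) Every negative subspace of a quadratic form $F$ lies in a negative subspace of dimension $\nu(F)$.*

*(b) If $\Lambda$ is symmetric, invertible and positive definite on $\ker T^\top$, then $\nu(T^\top\Lambda^{-1}T)=\nu(\Lambda)$.*

*Proof.* If $F$ is definite on a subspace $\mathcal U$, the whole space is the direct sum of $\mathcal U$ and its $F$-orthogonal complement $\mathcal U'$. Hence
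$$
\nu(F)=\nu(F|_{\mathcal U})+\nu(F|_{\mathcal U'}). \tag{5}
$$
For (a), add a largest negative subspace of $\mathcal U'$ to the given subspace $\mathcal U$. For (b), take $F=\Lambda$ and $\mathcal U=\ker T^\top$. Then $\mathcal U'=\operatorname{im}\Lambda^{-1}T$, and $\Lambda[\Lambda^{-1}T\eta]=\Lambda^{-1}[T\eta]$. ∎

## III. Inferring a quadratic constraint from noisy data

The data enter the proof only through the next lemma. Its first assertion is the part of the dual parameterization [1, Lemma IV.2] that we need, and we prove it directly.

**Lemma III.1 (Constraint from data).** *We have $\Pi_i[p,Mp]\le0$ for all $M\in\Sigma^i_{\mathcal D}$ and all $p$. Moreover, $\nu(-\bar\Pi_i)\ge n_i$.*

*Proof.* By (4), $M\in\Sigma^i_{\mathcal D}$ means that $\bar\Pi_i\ge0$ on $\mathcal U:=\{(-M^\top r,r)\mid r\in\mathbb R^{n_i}\}$. Put $g:=(p,Mp)$ and $h:=\Pi_ig$, and choose $k\in\mathcal U$ such that $h-k$ has the form $(t,0)$. Since $k^\top\bar\Pi_ih=k^\top g=0$,
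$$
\Pi_i[g]=\bar\Pi_i[h]\le\bar\Pi_i[h]+\bar\Pi_i[k]=\bar\Pi_i[h-k]=Q_w^i[\Omega_i^\top t]\le0 .
$$
Taking $M=M_i^0$ shows that the invertible matrix $\bar\Pi_i$ is nonnegative on a subspace of dimension $n_i$. It therefore has at least $n_i$ positive eigenvalues. ∎

## IV. Interconnected system analysis

As in [1], a free variable $l_i\in\mathbb R^{n_i}$ takes the place of the unknown term $M_ip_i$. We treat the entries of
$$
\eta_i:=(x_i,v_i,l_i,w_i,u_i),\qquad \zeta_i:=(\eta_i,\xi_i,s_i,\xi_i^+,o_i)
$$
as independent variables. Then $p_i$, $y_i$ and $z_i$ are known linear functions of $\eta_i$.

**Proposition IV.1 (Performance from local inequalities).** *Let $\alpha_i>0$, and let $V_i(x_i,\xi_i)$ be positive definite quadratic forms. Let $\sigma_{ij}$ be quadratic forms in $\zeta_i$ such that $\sigma_{ij}+\sigma_{ji}=0$ whenever (3) holds. Suppose that, for each $i$, the form*
$$
F_i(\zeta_i):=V_i(l_i+w_i,\xi_i^+)-V_i(x_i,\xi_i)+\sum_{j\in\mathcal N_i}\sigma_{ij}-\alpha_i\Pi_i[p_i,l_i]-\gamma^2|w_i|^2+|z_i|^2 \tag{6}
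$$
*is negative definite on the solution space of (2). Then the closed loop achieves $\mathcal H_\infty$ performance $\gamma$ for all choices of $M_i\in\Sigma^i_{\mathcal D}$.*

*Proof.* Choose $\varepsilon\in(0,\gamma^2)$ such that $F_i\le-\varepsilon|\zeta_i|^2$ on each solution space. Take any vectors that satisfy (1)–(3), put $l_i=M_ip_i$, and sum over $i$. The $\sigma_{ij}$ cancel, and $-\alpha_i\Pi_i[p_i,l_i]\ge0$ by Lemma III.1. With $V:=\sum_iV_i$ and stacked signals, we get
$$
V(x^+,\xi^+)-V(x,\xi)+|z|^2-\gamma^2|w|^2\le-\varepsilon\,|(x,\xi,s,w)|^2. \tag{7}
$$
Given $(x,\xi)$, equations (2) and (3) form a square linear system for $s$. At $(x,\xi,w)=0$, the left side of (7) is nonnegative, which forces $s=0$. So the system is nonsingular and the loop is well-posed.

For $w=0$, (7) makes $V$ a strict Lyapunov function. Summing (7) over time from the zero state gives $\|z\|_{\ell_2}^2\le(\gamma^2-\varepsilon)\|w\|_{\ell_2}^2$. ∎

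## V. Distributed controller synthesis from data

A family of *scales* consists of symmetric matrices $Z_{ij}$ of size $n_i+n_j$, $j\in\mathcal N_i$, such that
$$
Z_{ij}[a,b]=-Z_{ji}[b,a]\qquad\text{for all }a\in\mathbb R^{n_i},\ b\in\mathbb R^{n_j}. \tag{8}
$$
Swapping $a$ and $b$ is an orthogonal map, so the inverses of invertible scales satisfy (8) too. For symmetric $P_i,\bar P_i$ and two families of scales $Z_{ij},\bar Z_{ij}$, define
$$
\begin{aligned}
T_i\eta_i&:=\big(x_i,\ \ l_i+w_i,\ \ \operatorname{col}_{j\in\mathcal N_i}(x_i,v_{ij}),\ \ (p_i,l_i),\ \ w_i,\ \ z_i\big),\\
\Lambda_i&:=\operatorname{diag}\big(-P_i,\ P_i,\ \operatorname{diag}_{j\in\mathcal N_i}Z_{ij},\ -\alpha_i\Pi_i,\ -\gamma^2I,\ I\big),\\
\bar\Lambda_i&:=\operatorname{diag}\big(-\bar P_i,\ \bar P_i,\ \operatorname{diag}_{j\in\mathcal N_i}\bar Z_{ij},\ -\alpha_i^{-1}\bar\Pi_i,\ -\gamma^{-2}I,\ I\big).
\end{aligned}
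$$
Conditions (9)–(11) below are those of [1, Proposition V.1], written without basis matrices. Appendix II gives the correspondence.

**Proposition V.1 (Distributed control from data).** *In the setting of Section II, suppose that there are $P_i>0$, $\bar P_i>0$, $\alpha_i>0$ and scales $Z_{ij},\bar Z_{ij}$ such that, for all $i$,*
$$
\Lambda_i[T_i\eta_i]<0\quad\text{for all }\eta_i\ne0\text{ with }y_i=0,\ u_i=0, \tag{9}
$$
$$
\bar\Lambda_i[g]>0\quad\text{for all }g\ne0\text{ with }T_i^\top g=0, \tag{10}
$$
$$
\begin{bmatrix}P_i&I\\I&\bar P_i\end{bmatrix}\ge0. \tag{11}
$$
*Then, for any channel dimensions $n_{ij}\ge n_i+n_j$, there are matrices $\Theta_i$ such that the closed loop (1)–(3) achieves $\mathcal H_\infty$ performance $\gamma$ for all choices of $M_i\in\Sigma_{\mathcal D}^i$.*

*Proof.* Let $d_i:=\dim(x_i,v_i,l_i,w_i)=3n_i+\sum_{j\in\mathcal N_i}n_j$.

*Step 1: Count negative eigenvalues.* For $a\ne0$, let $g$ have $-a$ in its first block, $(a,0)$ in the block of neighbour $j$, and zeros elsewhere. Then $T_i^\top g=0$, so (10) gives $\bar Z_{ij}[a,0]>\bar P_i[a]>0$. The same fact at vertex $j$, together with (8), gives $\bar Z_{ij}[0,b]<0$ for $b\ne0$. Thus $\bar Z_{ij}$ has $n_i$ positive and $n_j$ negative eigenvalues.

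In particular, $\bar\Lambda_i$ is invertible. Counting block by block, with Lemma III.1 for the data block, gives $\nu(\bar\Lambda_i)\ge d_i$. By (10) and Lemma II.1(b),
$$
\nu(T_i^\top\bar\Lambda_i^{-1}T_i)\ge d_i. \tag{12}
$$

*Step 2: Complete squares.* By (11), $P_i-\bar P_i^{-1}=K_i^\top K_i$ for a square matrix $K_i$. Once per edge, diagonalize
$$
(Z_{ij}-\bar Z_{ij}^{-1})[a,b]=|K_{ij}(a,b)|^2-|K_{ji}(b,a)|^2. \tag{13}
$$
By (8), the same identity holds with $i$ and $j$ exchanged. At most $n_i+n_j$ scalar squares occur, so after adding zero rows we may assume that $K_{ij}$ has $n_{ji}$ rows and $K_{ji}$ has $n_{ij}$ rows. Define
$$
\begin{aligned}
V_i(x_i,\xi_i)&:=\bar P_i^{-1}[x_i]+|\xi_i-K_ix_i|^2,\\
\sigma_{ij}&:=\bar Z_{ij}^{-1}[x_i,v_{ij}]+|o_{ij}-K_{ij}(x_i,v_{ij})|^2-|s_{ij}-K_{ji}(v_{ij},x_i)|^2 .
\end{aligned}
$$
Then $V_i$ is positive definite, and $\sigma_{ij}+\sigma_{ji}=0$ under (3).

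Fix $i$ and drop this index. The form $F$ in (6) has two properties.

1. If $(\xi,s,\xi^+,o)=0$, then $F=\Lambda[T\eta]$. By (9), the following subspace is therefore negative:
$$
\mathcal L_0:=\{\zeta\mid(\xi,s,y)=0,\ (\xi^+,o,u)=0\}.
$$
2. We have $F=\bar\Lambda^{-1}[T\eta]+|(\xi^+,o)-J_+\eta|^2-|(\xi,s)-J_-\eta|^2$ for certain matrices $J_\pm$. Using $\eta$ and the two differences as coordinates, (12) gives $\nu(F)\ge d+\dim(\xi,s)$.

*Step 3: Read off the controller.* By Lemma II.1(a), there is a negative subspace $\mathcal L\supseteq\mathcal L_0$ with $\dim\mathcal L\ge d+\dim(\xi,s)$.

Suppose that $\zeta\in\mathcal L$ has $(\xi,s,y)=0$. Let $\zeta'$ have the same entries $(\xi^+,o,u)$ as $\zeta$, the entry $l=B^0u$, and zeros elsewhere. Then $\zeta-\zeta'\in\mathcal L_0$, so $\zeta'\in\mathcal L$. With $p=(0,0,u)$, Lemma III.1 gives
$$
F(\zeta')=V(B^0u,\xi^+)+|o|^2-\alpha\Pi[p,M^0p]+|D^zu|^2\ge0 .
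$$
Since $\mathcal L$ is negative, $\zeta'=0$, and so $(\xi^+,o,u)=0$.

Consequently, on $\mathcal L$ the vector $(\xi^+,o,u)$ is a linear function of $(\xi,s,y)$. In other words, (2) holds on $\mathcal L$ for some matrix $\Theta$. The solution space of (2) has dimension $d+\dim(\xi,s)$, so it equals $\mathcal L$ and is negative. Proposition IV.1 finishes the proof. ∎

**Remark V.1.** The subspace $\mathcal L$, and hence $\Theta_i$, is computed from the data and a solution of (9)–(11). The true system serves only to show that $\mathcal L$ is a graph.

**Remark V.2.** The channel dimensions are used only in (13), where $n_{ij}=\nu(Z_{ij}-\bar Z_{ij}^{-1})$ already suffices. With this choice, the two directions of an edge together satisfy $n_{ij}+n_{ji}\le n_i+n_j$.

**Remark V.3.** The summation in Section IV also proves the analysis result [1, Proposition IV.1]. Its LMI says that
$$
P_i[l_i]-P_i[x_i]+\sum_{j\in\mathcal N_i}Z_{ij}[x_i,v_{ij}]-\alpha_i\Pi_i[p_i,l_i]-\gamma^2|u_i|^2+|C_ix_i+D_iu_i|^2
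$$
is negative definite. Summing with $l_i=M_ip_i$ and $v_{ij}=x_j$ gives (7) without $\xi$ and $s$, for the channel from $u$ to the outputs $C_ix_i+D_iu_i$.

## VI. Example: a network that needs dimension $n_i+n_j$

Let $n_1,n_2\ge1$ be arbitrary and put $n_3:=n_1$. On the path graph $1-2-3$, take the true system
$$
\begin{aligned}
x_1^+&=\tfrac12x_1+u_1'+w_1, & y_1&=0, & z_1&=2x_2+u_1'',\\
x_2^+&=\tfrac12x_2+w_2, & y_2&=x_2, & z_2&=x_1+x_3,\\
x_3^+&=\tfrac12x_3+w_3, & y_3&=x_3, & z_3&=0,
\end{aligned} \tag{14}
$$
with $u_1=(u_1',u_1'')\in\mathbb R^{n_1+n_2}$. The inputs $u_2,u_3$ are scalar and have no effect. Controller 1 is the only one that acts on the plant, and all its information arrives through $s_{12}$.

**Proposition VI.1 (Sharpness).** *Let $\gamma^2=8$. There are data from (14) and noise sets as in Section II for which the hypotheses of Proposition V.1 hold. However, no controller (2) with $n_{12}<n_1+n_2$ achieves $\mathcal H_\infty$ performance $\gamma$ for (14).*

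*Proof.* The first assertion is verified in Appendix I.

For the second, consider a well-posed, stable closed loop with $n_{12}<n_1+n_2$. The transfer matrix from $w$ to $u_1$ factors through $s_{12}$, so its minors of order $n_1+n_2$ vanish identically. By stability it has no pole at $1$, and its value there has rank less than $n_1+n_2$.

The subspace $\{w\mid w_1=w_3\}$ has dimension $n_1+n_2$. It therefore contains a constant disturbance $w\ne0$ whose steady-state response has $u_1=0$. In that steady state $x_i=2w_i$, and
$$
|z|^2=16|w_1|^2+16|w_2|^2\ge8\,(2|w_1|^2+|w_2|^2)=\gamma^2|w|^2 .
$$
Hence the $\mathcal H_\infty$ norm is at least $\gamma$. ∎

The rule $n_{ij}=3n_i$ thus fails for (14) whenever $n_2>2n_1$. The alternative reading $n_{ij}=3n_j$ fails whenever $n_1>2n_2$. This does not contradict the model-based theory [5], [7], in which both directions of a plant channel have the same dimension. That convention leads to $n_{ij}=3\max(n_i,n_j)$, which Proposition V.1 covers.

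## VII. Concluding remarks

We have proved the data-based synthesis result of [1], with channel dimensions $n_{ij}\ge n_i+n_j$, by elementary linear algebra. The primal inequality provides a negative subspace, the dual inequality provides room to enlarge it, and the coupling condition provides the storage function. The enlarged subspace is the controller. The dimension bound is optimal in the worst case: it improves $3n_i$ for equal orders and corrects it when $n_j>2n_i$. As in [1], the conditions are sufficient, and we make no claim that they are necessary.

## Appendix I: Feasibility in Proposition VI.1

*Data.* Choose state and input sequences whose stacked samples $(x(k),u(k))$, $k=0,\dots,N-1$, are the columns of an identity matrix, and put $x(N)=0$. Then $\Omega_i\Omega_i^\top=I$. These sequences form a trajectory of (14) with noise $W_i^-:=X_i^+-M_i^0\Omega_i$. For $\delta>0$, take
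$$
\Pi_w^i:=\begin{bmatrix}I&0\\-W_i^-&I\end{bmatrix}\begin{bmatrix}-I&0\\0&\delta^2I\end{bmatrix}\begin{bmatrix}I&0\\-W_i^-&I\end{bmatrix}^\top .
$$
This matrix is invertible and has $Q_w^i=-I$. It describes the noise bound $(W-W_i^-)(W-W_i^-)^\top\le\delta^2I$. By (4),
$$
\bar\Pi_i=\begin{bmatrix}I&0\\M_i^0&I\end{bmatrix}\begin{bmatrix}-I&0\\0&\delta^2I\end{bmatrix}\begin{bmatrix}I&0\\M_i^0&I\end{bmatrix}^\top .
$$
Hence $\Pi_i[p_i,l_i]=-|p_i|^2+\delta^{-2}|e_i|^2$, where $e_i:=l_i-M_i^0p_i$.

*Decision variables.* Take $\alpha_i=\delta$ and $P_i=\bar P_i^{-1}=4I$, so that (11) holds. Take $Z_{ij}=\operatorname{diag}(t_{ij}I,-t_{ji}I)$ and $\bar Z_{ij}^{-1}=\operatorname{diag}(\bar t_{ij}I,-\bar t_{ji}I)$, with
$$
(t_{12},t_{21},t_{23},t_{32})=(\tfrac32,5,5,5),\qquad(\bar t_{12},\bar t_{21},\bar t_{23},\bar t_{32})=(\tfrac72,\tfrac12,\tfrac12,\tfrac32).
$$
Then
$$
\Lambda_i[T_i\eta_i]=f_i+\delta|p_i|^2-\delta^{-1}|e_i|^2, \tag{15}
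$$
where
$$
f_i:=4|l_i+w_i|^2-4|x_i|^2-8|w_i|^2+|z_i|^2+\sum_{j\in\mathcal N_i}\big(t_{ij}|x_i|^2-t_{ji}|v_{ij}|^2\big).
$$
The form $\bar\Lambda_i^{-1}[T_i\eta_i]$ is given by (15) with $\bar f_i$ in place of $f_i$, where $\bar f_i$ uses $\bar t$ in place of $t$.

*Reduction of (10).* Here $\nu(\bar\Lambda_i)=d_i$. Suppose that $\bar\Lambda_i^{-1}[T_i\eta_i]$ has a negative subspace $\mathcal K$ of dimension $d_i$. Then $\bar\Lambda_i^{-1}T_i\mathcal K$ is a negative subspace of $\bar\Lambda_i$ of the same dimension. By (5) and invertibility, $\bar\Lambda_i$ is positive definite on its $\bar\Lambda_i$-orthogonal complement. That complement contains $\ker T_i^\top$, so (10) follows. We use the $d_i$-dimensional subspaces defined by
$$
u_1=(-\tfrac12x_1-w_1,\,-2v_{12}),\qquad u_2=0,\qquad u_3=0. \tag{16}
$$

*Reduction to $e_i=0$.* Let $\mathcal K$ be a subspace such that $f_i$ is negative definite on $\mathcal K\cap\{e_i=0\}$. The subsets of the unit sphere of $\mathcal K$ on which (15) is nonnegative are compact, decrease as $\delta\downarrow0$, and have empty intersection. So (15) is negative definite on $\mathcal K$ for all small $\delta$. The same holds with $\bar f_i$.

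*Verification.* We write $x_j$ for $v_{ij}$ and use the identity
$$
4|\tfrac12x+w|^2-4|x|^2-8|w|^2=-2|x|^2-|x-2w|^2 .
$$
For $e_i=0$, $y_i=0$ and $u_i=0$,
$$
\begin{aligned}
f_1&=-\tfrac12|x_1|^2-|x_1-2w_1|^2-|x_2|^2,\\
f_2&=-4|w_2|^2+|x_1+x_3|^2-\tfrac32|x_1|^2-5|x_3|^2,\\
f_3&=-4|w_3|^2-5|x_2|^2 .
\end{aligned}
$$
For $e_i=0$ and the inputs (16),
$$
\begin{aligned}
\bar f_1&=-\tfrac12|x_1|^2-8|w_1|^2-\tfrac12|x_2|^2,\\
\bar f_2&=-|x_2|^2-|x_2-2w_2|^2+|x_1+x_3|^2-\tfrac72|x_1|^2-\tfrac32|x_3|^2,\\
\bar f_3&=-\tfrac12|x_3|^2-|x_3-2w_3|^2-\tfrac12|x_2|^2 .
\end{aligned}
$$
All six forms are negative definite in their free variables. For $f_2$ and $\bar f_2$, this follows from $|x_1+x_3|^2\le(a^{-1}+b^{-1})(a|x_1|^2+b|x_3|^2)$ for $a,b>0$, because $\frac23+\frac15<1$ and $\frac27+\frac23<1$. Thus (9) and (10) hold for small $\delta$. ∎

## Appendix II: Scales and matrix form of the conditions

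The scales $Z_i$ of [1, Appendix II] split into one block per neighbour. For $j<i$, these blocks are
$$
Z_{ij}=\begin{bmatrix}-X_{ij}^{11}&-X_{ij}^{12}\\-(X_{ij}^{12})^\top&X_{ji}^{11}\end{bmatrix},\qquad
Z_{ji}=\begin{bmatrix}-X_{ji}^{11}&(X_{ij}^{12})^\top\\X_{ij}^{12}&X_{ij}^{11}\end{bmatrix},
$$
which is the general solution of (8). The same applies to $\bar Z_i$. The matrices $Q^i_{\mathcal D},S^i_{\mathcal D},R^i_{\mathcal D}$ of [1] are the blocks of $\Pi_i$, and their barred versions are the blocks of $\bar\Pi_i$.

The outer factor in [1, (12)–(13)] is the matrix
$$
O_i:(x,v,l,w)\mapsto\big(x,\ \ l+w,\ \ \mathbf 1\otimes x,\ \ v,\ \ l,\ \ (x,v,0),\ \ w,\ \ C_i^zx+C^z_{\mathcal N_i}v\big),
$$
where $\mathbf 1\otimes x$ contains one copy of $x$ per neighbour. Up to a row permutation, this is $T_i$ restricted to $u=0$. The same permutation turns the two middle matrices into $\Lambda_i$ and $\bar\Lambda_i$. The basis $\Psi_i$ of $\ker[C_i\ \ 0]$ imposes $y_i=0$. Hence [1, (12)] is (9).

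Since $O_i$ is injective, the annihilator $(O_i)_\perp$ in [1, (13)] is to be read as a basis of $\ker O_i^\top$. Blocks 1, 4, 5 and 7 of $O_i$ form an identity matrix, so the other blocks of $g\in\ker O_i^\top$ are free coordinates. Up to sign, this is the usual basis, cf. [7, Section 3]. Its last two coordinates are $g_u$, which belongs to the zero entry of block 6, and $g_z$, which belongs to block 8.

The basis $\Phi_i$ of $\ker[0\ \ I\ \ (D_i^z)^\top]$ imposes $g_u+(D_i^z)^\top g_z=0$. This is orthogonality to the $u$-columns of $T_i$. Thus $(O_i)_\perp\Phi_i$ is, after the permutation, a basis of $\ker T_i^\top$, and [1, (13)] is (10).
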